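# A Hierarchy of Equivalence Thresholds for Spiked Tensor Models below Exact Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

At the scale of exact recovery, a Gaussian spiked tensor model with a hidden $\pm1$ vector is described by a fixed polynomial $\xi$. Recovery is possible when $\xi'(1)>1$ and impossible when $\xi'(1)<1$. We ask when a sample of one model can be converted into a sample of another with the same hidden vector, up to vanishing total variation distance. Running time is not restricted.

Let $\xi$ and $\eta$ be both even or both not even, let $I$ be the smaller of their slopes at $1$, and let $j$ be the order of the first derivative at which they differ there. We prove that the models are asymptotically equivalent if $I>1/j$ and are not if $I<1/j$. Exact recovery is thus the first of infinitely many sharp thresholds. For $j=2$ we settle each direction separately. For example, at equal slopes, a spiked matrix can be converted into a spiked 4-tensor above $I=1/2$, the reverse conversion is possible above $I=1/3$, and both constants are sharp.

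## 1 Introduction

The spiked tensor model of Montanari and Richard [13] is a basic model for inference from higher-order data. Kim [9], extending joint work with Bandeira and Goemans [10], studies a version in which each entry of a $k$-tensor is a noisy value of a symmetric function $s$ of $k$ hidden labels. He attaches a polynomial $\phi_s$ to $s$ and proves that the threshold $\sigma_s^*$ on the noise for exact recovery depends on $s$ only through $\phi_s'(1)$.

Two ideas in that work replace the model by a simpler one. *Local-to-global amplification* (see also [1]) replaces it by $n$ scalar problems, in each of which a genie reveals all labels but one. *Truncation* replaces it by its quadratic part, which for even $s$ is a spiked matrix. After adjusting the noise, these models all have the same threshold. We ask whether they are the same statistical experiment.

Above the threshold the answer is easy, since we may recover the labels and generate whatever we wish. Below it, polynomially many labels remain unknown, and the conversion must produce data that is correctly distributed given those labels too.

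We show that this remains possible for a while. Among models with the same sign symmetry, $\phi_s'(1)/\sigma^2$ is a complete invariant for $\sigma_s^*<\sigma<\sqrt2\,\sigma_s^*$. At $\sqrt2\,\sigma_s^*$ the second derivative starts to matter, and the $j$-th derivative does so at $\sqrt j\,\sigma_s^*$.

Our notion of equivalence is due to Le Cam [11] and is familiar in nonparametric statistics [6, 14]. Earlier comparisons of such inference problems with scalar channels concern particular quantities, such as marginals [8], mutual information [12] and misclassification rates [16]. Conversions in total variation are central to average-case complexity [4], and Bresler and Harbuzova [5] give efficient ones between tensors of different orders near the computational threshold. For order at least three the data then determines the spike, so the difficulty is computational. To our knowledge, no sharp threshold was known for the existence of a conversion when the spike cannot be recovered.

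Section 2 describes the model and Section 3 states the results. Sections 4–6 contain the proofs.

## 2 Preliminaries

### 2.1 Notations

Let $L=2\log n$. We write $d(\cdot,\cdot)$ for Hamming distance and $z_S=\prod_{v\in S}z_v$. "With high probability" means with probability $1-o(1)$.

A function $F$ on a hypercube is identified with its multilinear extension. We write $\partial_SF$ for its mixed derivative, $|\nabla^lF|^2=\sum_{|S|=l}(\partial_SF)^2$, and $\|\nabla^2F\|$ for the operator norm of its Hessian.

### 2.2 Description of the model

A *profile* is a nonzero polynomial $\xi(t)=\sum_{r=1}^kc_rt^r$ with $c_r\ge0$, not depending on $n$.

**Definition 2.1.** For $x\in\{\pm1\}^n$, let $P_x^\xi$ be the law of $Y=\mu(x)+g$, where $g$ is a standard Gaussian vector and
$$\mu(x)=\sqrt{nL}\,\bigoplus_r\sqrt{c_r}\,(x/\sqrt n)^{\otimes r}.$$

Thus $\langle\mu(x),\mu(z)\rangle=nL\,\xi(x^Tz/n)$. Gaussian models whose means have the same pairwise distances can be converted into each other exactly, using an isometry and fresh noise. We identify such models.

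Kim's $s$-spiked model is $s(x)+\sigma\mathbf W$, where $x$ is balanced ($\mathbf 1^Tx=0$) and $\mathbf W$ is a standard Gaussian symmetric tensor. By [9, Proposition 2.1],
$$\langle s(x),s(z)\rangle=n^k\phi_s(x^Tz/n),\qquad \phi_s(t)=\sum_r\binom kr\widehat s(r)^2t^r.$$
For $\sigma^2=\tau n^{k-1}/L$, this is Definition 2.1 with $\xi=(\phi_s-\phi_s(0))/\tau$, and every profile arises in this way. Kim's threshold satisfies $\xi'(1)=(\sigma_s^*/\sigma)^2$.

**Definition 2.2.** The *deficiency* is
$$\delta(\xi\to\eta)=\inf_{\mathsf K}\max_x\,d_{TV}(\mathsf KP_x^\xi,\,P_x^\eta),$$
where $\mathsf K$ ranges over randomized maps that see the observation but not $x$. Two models are *equivalent* if both deficiencies tend to $0$.

Equivalent models have asymptotically the same optimal risk for every loss with values in $[0,1]$. All our results hold whether $x$ ranges over the whole hypercube or over the balanced vectors.

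## 3 Main results

Two profiles have the *same parity* if both are even polynomials or neither is. This is necessary for equivalence, since an even model cannot distinguish $x$ from $-x$ and any other model can.

**Theorem 3.1.** *Let $\xi\ne\eta$ be profiles and $I=\min(\xi'(1),\eta'(1))$. Let $j\ge1$ be least with $\xi^{(j)}(1)\ne\eta^{(j)}(1)$, and name the profiles so that $\xi^{(j)}(1)>\eta^{(j)}(1)$.*

*(i) If $I>1/j$ and the profiles have the same parity, then the models are equivalent.*

*(ii) If $I<1/j$, then $\delta(\eta\to\xi)\to1$.*

For $j=2$, the other direction has a threshold of its own.

**Theorem 3.2.** *Let $\xi,\eta$ have the same parity, with $\xi'(1)=\eta'(1)=I$ and $\xi''(1)>\eta''(1)$. Then $\delta(\xi\to\eta)$ tends to $0$ if $I>1/3$, and to $1$ if $I<1/3$.*

### 3.1 Truncation and local recovery

The profile $It^2/2$ is the spiked Wigner model. The profile $It$ consists of $n$ independent observations $\sqrt{IL}\,x_v+N(0,1)$, which are the genie-aided local problems. Applying both theorems with $j=2$ gives the following.

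**Corollary 3.3.** *Consider the $s$-spiked model with $I=(\sigma_s^*/\sigma)^2$ fixed. If $s$ is even of degree at least four, let $\eta=It^2/2$. If $s$ is not even and has degree at least two, let $\eta=It$. Then the sharp threshold for converting the $s$-spiked model into model $\eta$ is $\sigma=\sqrt3\,\sigma_s^*$. The sharp threshold for the reverse conversion is $\sigma=\sqrt2\,\sigma_s^*$.*

Higher thresholds occur among Kim's own examples. The bisection-spiked 7-tensor has $\phi_s\propto(1+t)^7+(1-t)^7$, and the single-spiked 4-tensor has $\phi_s=t^4$. Their first three derivatives at $1$ are in the ratios $1:3:7.5$ and $1:3:6$. At equal slopes they are therefore equivalent for $I>1/3$ and not for $I<1/3$. To obtain any $j$, take the positive and negative terms of $t^2(1-t^2)^j$.

### 3.2 Proof overview

Informally, about $n^{1-I}$ labels are uncertain. The log-likelihood couples any $j$ of them with a coefficient of variance about $\xi^{(j)}(1)Ln^{1-j}$. These couplings have total variance $n^{1-jI+o(1)}$, which vanishes when $I>1/j$.

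The converse is harder. The posterior probability of the truth fluctuates by about $n^{(1-I)/2}$ on the logarithmic scale. A conversion can lose that much information unnoticed, and near the threshold this is far more than the $j$-th order couplings carry. We must show that such a loss cannot be traded for stronger $j$-th order couplings.

## 4 Equivalence: Proof of Theorem 3.1(i)

Except on $\xi$ and $\eta$ themselves, a prime marks an object of model $\eta$. Let $\pi_Y$ be the posterior under the uniform prior on the hypercube.

Fix the truth $x$ and a small $\gamma>0$. Let $\mathcal B$ be the Hamming ball of radius $K=n^{1-I+\gamma}$ around $x$. Put
$$\nu(z)=\mu(z)-\mu(x),\qquad X(z)=\langle\nu(z),g\rangle,\qquad \ell(z)=X(z)-\tfrac12|\nu(z)|^2,$$
so that $\pi_Y\propto e^\ell$. Let $Z=\sum_{z\in\mathcal B}e^{\ell(z)}\ge1$, and let $p=e^\ell/Z$ on $\mathcal B$.

**Lemma 4.1.** *Let $Z_{out}$ be the sum of $e^\ell$ outside $\mathcal B$, or outside $\mathcal B\cup-\mathcal B$ if $\xi$ is even. If $\xi'(1)\ge I$, then $\mathbb E\sqrt{Z_{out}}\le n^{-c\max(K,1)}$ for some $c>0$ and all large $n$.*

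*Proof.* At distance $d$ from $x$,
$$\mathbb Ee^{\ell/2}=e^{-|\nu|^2/8}=n^{-\frac n2(\xi(1)-\xi(1-2d/n))}.$$
For a small constant $a>0$ and $K<d\le an$, this is at most $n^{-(I-\gamma/2)d}$, while $\binom nd\le(en^{I-\gamma})^d$. For $d>an$ it is $n^{-\Omega(n)}$; in the even case we only need $d\le n/2$. Sum these bounds, using subadditivity of the square root. $\square$

Hence $\pi_Y$ is within $o(1)$ of $p$, or of its symmetrization in the even case, in expected total variation. Also $-\log\pi_Y(x)=\log Z+O(1)$, in expectation and with high probability. Since $\log Z$ is $O(\sqrt{KL})$-Lipschitz in $g$, with high probability
$$|\log\pi_Y(x)+\mathbb E\log Z|\le L\sqrt K+O(1).\tag{1}$$

The next lemma is a Bayesian form of Le Cam's method of coupling likelihoods [11, 14].

**Lemma 4.2.** *Given a coupling of $Y\sim P_x^\xi$ and $Y'\sim P_x^\eta$ for each $x$, we have, with $x$ uniform,*
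$$\delta(\xi\to\eta)\le\mathbb E\,d_{TV}\big(\mathbb E[\pi_Y\mid x,Y'],\,\pi'_{Y'}\big)\le\mathbb E\,d_{TV}(\pi_Y,\pi'_{Y'}).$$

*Proof.* Given $Y$, draw $z\sim\pi_Y$. Then draw $Y'$ from the coupling at $z$, conditioned on $Y$. The triple $(z,Y,Y')$ has the coupled law, and given this triple the truth has law $\pi_Y$. Given $(z,Y')$, the truth therefore has law $\mathbb E[\pi_Y\mid z,Y']$. Replacing this by $\pi'_{Y'}$ would give exactly the joint law of model $\eta$.

This bounds the error averaged over the truth. Coordinate sign changes act on both models by isometries, so conjugating the map by a uniformly random sign change gives the bound for every truth. $\square$

**Lemma 4.3.** *There is a coupling under which $\mathbb E\sum p\,(\ell-\ell')$ and $\mathbb E\sum p'(\ell-\ell')$ are both $O(\vartheta)$, where $\vartheta=nL(K/n)^j$.*

*Proof.* Write $z/\sqrt n=t\,x/\sqrt n+w$ with $w\perp x$. On $\mathcal B$, both $1-t$ and $|w|^2$ are $O(K/n)$. Sort the terms of each tensor power by their number $i$ of factors $w$. Up to an isometry,
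$$\mu(z)=\sqrt{nL}\bigoplus_ia_i(t)\otimes w^{\otimes i},\qquad a_i(t)=\Big(\sqrt{c_r\tbinom ri}\;t^{r-i}\Big)_r.$$
Expanding $a_i(t)=\sum_h(t-1)^ha_{i,h}$ gives
$$\nu(z)=\sqrt{nL}\sum_{(i,h)\ne(0,0)}(t-1)^h\,a_{i,h}\otimes w^{\otimes i}.\tag{2}$$
We omit the index $(0,0)$ from now on. Define $b_{i,h}$ in the same way for $\eta$.

We have $\langle a_i(t),a_i(\tilde t)\rangle=\xi^{(i)}(t\tilde t)/i!$. Hence $\langle a_{i,h},a_{i,m}\rangle$ is a universal linear combination of the derivatives of $\xi$ at $1$ of orders $1,\dots,i+h+m$. It equals $\langle b_{i,h},b_{i,m}\rangle$ whenever $i+h+m<j$.

In particular, there is a partial isometry $V_i$ sending $a_{i,h}$ to $b_{i,h}$ for all $h$ with $i+2h<j$. Let $V=\bigoplus V_i\otimes\mathrm{Id}$, and let $g'$ be $Vg$ plus independent Gaussian noise that makes it standard.

If $i+h+m<j$, then $i+2h<j$ or $i+2m<j$. In either case $\langle V_ia_{i,h},b_{i,m}\rangle=\langle a_{i,h},a_{i,m}\rangle$. All other terms in a pairing of two expansions (2) are $O(\vartheta)$. So for $z,\tilde z\in\mathcal B$, the difference $\Delta=X-X'$ satisfies
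$$\mathbb E\Delta(z)X(\tilde z)=O(\vartheta),\qquad \mathbb E\Delta(z)X'(\tilde z)=O(\vartheta),$$
and the means of $\ell$ and $\ell'$ differ by $O(\vartheta)$. Gaussian integration by parts gives
$$\mathbb E\sum_zp(z)\Delta(z)=\mathbb E\sum_{z,\tilde z}p(z)p(\tilde z)\big(\operatorname{Cov}(\Delta(z),X(z))-\operatorname{Cov}(\Delta(z),X(\tilde z))\big),\tag{3}$$
which is $O(\vartheta)$. The same holds for $p'$. $\square$

The symmetrized relative entropy of $p$ and $p'$ is $\sum(p-p')(\ell-\ell')$. If $jI>1$ and $\gamma$ is small, then $\vartheta\to0$. Pinsker's inequality and Lemmas 4.1 and 4.2 now prove Theorem 3.1(i). $\square$

For later use, convexity places $\log Z-\log Z'$ between $\sum p'(\ell-\ell')$ and $\sum p(\ell-\ell')$. For every $I$, therefore,
$$\mathbb E\log Z-\mathbb E\log Z'=O(\vartheta).\tag{4}$$

## 5 Impossibility: Proof of Theorem 3.1(ii)

Assume $jI<1$, and assume $j\ge2$ until the end of Section 5.4. Set
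$$\epsilon=n^{-I},\qquad E_l=n\epsilon^l,\qquad N=\lfloor n^{1-I-2\gamma}\rfloor,\qquad B=\sqrt{n\epsilon}+E_j,\qquad M=j+\lceil2j/I\rceil.$$
Write $a\preceq b$ if $a\le n^{C\gamma}b$ for large $n$, where $C$ depends only on the profiles. Call a quantity *negligible* if its absolute value is $\preceq n^{-c}E_j$ for some $c>0$ independent of $\gamma$. We take $\gamma$ sufficiently small. In particular $N\ge\sqrt n$.

### 5.1 A set of uncertain vertices

Expanding the inner product of Definition 2.1 in characters, we may take the observation to be
$$Y_T=\alpha_{|T|}x_T+g_T\quad(1\le|T|\le k),\qquad \alpha_r^2=(r!\,c_r+O(1/n))Ln^{1-r}.$$
Up to a constant, the log-likelihood is $\sum_T\alpha_{|T|}Y_Tz_T$.

For $U\subset[n]$ of size $N$, freeze the coordinates outside $U$ at their true values. The log-likelihood becomes $H(z)=\sum_{\emptyset\ne S\subseteq U}J_Sz_S$ on $\{\pm1\}^U$. For fixed $U$ its coefficients are independent, with
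$$J_S\sim N(\rho_l^2x_S,\rho_l^2),\qquad \rho_l^2=(\xi^{(l)}(1)+o(1))Ln^{1-l},\qquad l=|S|.\tag{5}$$

We choose $U$ from the data. Let $W$ consist of the first $\lfloor n^{1-\gamma}\rfloor$ vertices. For $v\in W$ put
$$f_v=\sum_{T\cap W=\{v\}}\alpha_{|T|}Y_Tx_{T\setminus v}.$$
These are independent Gaussians with variance $(I+o(1))L$ and mean $x_v$ times the variance. Each satisfies $|f_v|\le1/\log n$ with probability $n^{-I+o(1)}$. Let $U$ be the first $N$ such vertices. With high probability there are enough; otherwise complete $U$ within $W$ by a fixed rule.

This choice has three properties.

- $U$ is a function of $Y$ and the labels outside $W$.
- Conditionally on $U$, (5) still holds for $l\ge2$, independently of the linear coefficients.
- With high probability $|J_v|\le2/\log n$ for all $v\in U$, because $J_v-f_v$ is Gaussian with mean and variance $O(Ln^{-\gamma})$.

Define $H'$ from $Y'$ in the same way, using this same set $U$. Let $H_0$ be the part of $H$ of degree less than $j$, and let $J=(J_S)_{|S|=j}$. Let $q\propto e^{H'}$ and $q_0\propto e^{H_0}$ be the Gibbs measures on $\{\pm1\}^U$. Our test statistic is
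$$\mathcal T(z)=\sum_{|S|=j}J_S\,r_S(z),\qquad r_S=\prod_{v\in S}r_v,\qquad r_v(z)=z_v-\tanh\partial_vH_0(z).$$
Put
$$\Gamma=\rho_j^2\binom Nj,\qquad \theta=\sqrt{\eta^{(j)}(1)/\xi^{(j)}(1)}<1,$$
so that $\Gamma\preceq E_j\preceq\Gamma$. We will see that a genuine sample has $\mathcal T\approx\Gamma$ at the truth, whereas a converted one can reach only $\theta\Gamma$.

### 5.2 A local expansion

For $|S|\le j$, let $\Phi_S(z)$ be the conditional expectation of $r_S$ under $q$, given the coordinates of $z$ outside $S$. Define $\kappa_S(z)$ recursively by
$$\Phi_S=\sum_{\mathcal P}\prod_{A\in\mathcal P}\kappa_A,\tag{6}$$
where $\mathcal P$ ranges over the partitions of $S$. For a singleton,
$$\kappa_v=D_v:=\tanh\partial_vH'-\tanh\partial_vH_0.$$

Expand $H_0$ and $H'$ around $z$. This shows that $\Phi_S$ and $\kappa_S$ are fixed functions of $(z_v)_{v\in S}$ and of the *local data* $\partial_AH_0(z),\partial_AH'(z)$ for $\emptyset\ne A\subseteq S$. These functions have bounded derivatives of every order in the local data.

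Call $z$, or an array of such data, *$a$-regular* if every datum indexed by $A$ is at most $n^{a-(|A|-1)/2}$ in absolute value.

**Lemma 5.1.** *For $2\gamma$-regular data, the following hold.*

*(a) $|\kappa_S|\preceq n^{-(|S|-1)/2}$.*

*(b) For $|S|=j$, we have $\kappa_S=\kappa_S^0+\lambda_S\partial_SH'(z)$, where $\kappa_S^0$ is obtained by setting the datum $\partial_SH'(z)$ to zero. Here $\lambda_S=O(1)$, and $\lambda_S=1+o(1)$ if the singleton data on $S$ are $o(1)$.*

*(c) $|\partial_Ar_S(z)|\preceq n^{-|A\setminus S|/2}$ for $|S|=j$ and $|A|\le M$.*

*Proof.* (a) Suppose $S$ splits into two nonempty parts and all data meeting both parts vanish. Then $\Phi$ factorizes across the parts on every subset of $S$, so $\kappa_S=0$.

Now expand $\kappa_S$ to degree $|S|-1$ in the data with $|A|\ge2$. Only monomials whose sets connect $S$ can occur, and these have $\sum(|A|-1)\ge|S|-1$. The remainder is $\preceq n^{-|S|/2}$.

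(b) Only the term $\Phi_S$ involves the datum $\partial_SH'(z)$. The derivative in this datum is the conditional covariance of $r_S(\tilde z)$ and $\prod_{v\in S}(\tilde z_v-z_v)$, where $\tilde z$ is $z$ resampled on $S$. It equals $1$ when all data vanish. Apply the mean value theorem.

(c) The discrete derivative is the average, over $[-1,1]^A$, of the mixed derivative of the smooth formula defining $r_S$. Each derivative in a coordinate outside $S$ falls on some $\partial_vH_0$, and regularity gives a factor $\preceq n^{-1/2}$ for each one. $\square$

### 5.3 Properties of genuine samples

We regard $J$ as a symmetric tensor that vanishes on repeated indices.

**Lemma 5.2.** *There are events $\mathcal E$, depending on $(x,Y)$, and $\mathcal E'$, depending on $(x,Y')$, with high probability under $P_x^\xi$ and $P_x^\eta$ respectively, uniformly in $x$. On their intersection:*

**(P1)** *$|\partial_vH_0(0)|\le2/\log n$ for $v\in U$. For every $z$,*
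$$\|\nabla^2H_0(z)\|,\ \|\nabla^2H'(z)\|\preceq\sqrt\epsilon,\qquad |\nabla^jH'(z)|^2\le(\theta^2+o(1))\Gamma.$$

**(P2)** *$\sum J_S^2=(1+o(1))\Gamma$ and $\max|J_S|\preceq\rho_j$. For tensors $u_1,\dots,u_b$ whose orders sum to $j$, with largest order $l$,*
$$|\langle J,u_1\otimes\dots\otimes u_b\rangle|\preceq\rho_jN^{l/2}\prod_i|u_i|.$$
*Moreover, $\sum J_S\kappa_S^0$ is negligible, uniformly over all $z$ and all $2\gamma$-regular arrays.*

**(P3)** *The point $z=x|_U$ is $\gamma$-regular, $\mathcal T(z)\ge(1-o(1))\Gamma$, and $|\nabla^l\mathcal T(z)|$ is negligible for $1\le l<M$.*

**(P4)** *We have $\log(\pi'_{Y'}(x)/\pi_Y(x))\preceq B$. Writing $\mathcal C$ for the set of vectors that agree with $x$ outside $U$, we also have $\log(\pi_Y(x\mid\mathcal C)/q_0(x|_U))\preceq B$.*

*Proof.* (P1) Fix $U$, $z$ and $l\ge2$. The vector $(\partial_SH'(z))_{|S|=l}$ is Gaussian. Its entries have mean $O(Ln^{1-l})$ and variance $(\eta^{(l)}(1)+o(1))Ln^{1-l}$. Its covariance matrix has norm $O(Ln^{1-l})$, since each noise variable enters at most $2^k$ entries.

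There are $e^{O(N\log n)}$ pairs $(U,z)$. Gaussian concentration and a union bound give the claims about $H'$ for all of them at once. For the Hessian we also use a net of the unit sphere, of size $e^{O(N)}$. For the last bound we use $N\log n=o(N^j)$. The same argument applies to $H_0$, conditionally on $U$.

By multilinearity, the Hessian bounds extend to the solid cube. Hence, for every $z$,
$$|\nabla H_0(z)-\nabla H_0(0)|^2\preceq E_2,\qquad|\nabla H'(z)-\nabla H'(0)|^2\preceq E_2.\tag{7}$$

(P2) The first two claims follow from (5). The third follows from a net of size $e^{O(N^l)}$ on the product of spheres. The mean of $J$ contributes at most $O(\rho_j^2N^{j/2})\prod|u_i|$, which is within the bound.

The vector $\kappa^0$ is a Lipschitz function of $O(N^{j-1})$ polynomially bounded data, and it also depends on $z$. So it has a polynomially fine net of size $e^{O(N^{j-1}\log n)}$. Lemma 5.1(a) gives $|\kappa^0|^2\preceq E_j$. Therefore
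$$\Big|\sum J_S\kappa_S^0\Big|\preceq\rho_j\sqrt{N^{j-1}E_j}+\rho_j^2\sqrt{N^jE_j}\preceq E_j/\sqrt N.$$

(P3) Regularity follows from Gaussian tail bounds. For $H'$ we apply them to all subsets of $[n]$ of size at most $k$, so that $\mathcal E'$ does not involve $U$.

Condition on $U$ and $H_0$, and split $J_S$ into its mean $\rho_j^2x_S$ and its noise. Lemma 5.1(c) gives $|\nabla^lr_S|\preceq1$. So the noise contributes $\preceq\sqrt{E_j}$ to $\mathcal T$ and to each $|\nabla^l\mathcal T|$, with high probability.

By (7), $x_vr_v(x|_U)=1+o(1)$ for all but $o(N)$ vertices. So the mean contributes $(1+o(1))\Gamma$ to $\mathcal T$. For $|A|=l\ge1$, its contribution to $\partial_A\mathcal T$ is
$$\preceq\rho_j^2\sum_{i\le l}N^{j-i}n^{-(l-i)/2}\preceq E_jn^{-l/2}.$$
Thus it contributes $\preceq E_j\epsilon^{l/2}$ to $|\nabla^l\mathcal T|$.

(P4) The first bound follows from (1) for each model and from (4). By Jensen's inequality, the second logarithm is at most $\sum_{|S|\ge j}J_S(x_S-\mathbb E_{q_0}z_S)$. Given $U$ and $H_0$, this is Gaussian with mean and variance $\preceq E_j$. $\square$

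### 5.4 The couplings cannot be strengthened

We use a theorem of Anari, Jain, Koehler, Pham and Vuong [3].

**Theorem 5.3 ([3]).** *There are absolute constants $c,C>0$ such that, if $\max_z\|\nabla^2H'(z)\|\le c$, then the measure $q\propto e^{H'}$ satisfies $\operatorname{Var}_qF\le C\sum_v\mathbb E_q\operatorname{Var}_q(F\mid z_{-v})$ for every $F$.*

Apply this to the $m/2$-th powers of the positive and negative parts of $F-\operatorname{median}F$, and use Hölder's inequality. For $m\ge2$ we obtain, with norms in $L^m(q)$,
$$\|F-\mathbb E_qF\|_m\le C_m\big\||\nabla F|\big\|_m.\tag{8}$$

We iterate (8), as in [2]. Suppose $q(\mathcal Z)\ge1/n$. Then some point of $\mathcal Z$ has $|F-\mathbb E_qF|\le n^{1/m}\|F-\mathbb E_qF\|_m$. Also, the gradient of $|\nabla^lF|$ has norm at most $\sqrt{l+1}\,|\nabla^{l+1}F|$. Downward induction on $l$ gives the following.

**Claim.** *If $|\nabla^lF|\le\tau$ on $\mathcal Z$ for $l_0\le l<l_1$, and $\||\nabla^{l_1}F|\|_m\le\tau$, then $\||\nabla^{l_0}F|\|_m=O(n^{l_1/m}\tau)$.*

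The next lemma is deterministic.

**Lemma 5.4.** *Suppose $H_0$, $J$ and $H'$ satisfy (P1) and (P2). Let $\mathcal Z$ be the set of points $z$ that satisfy (P3) and $\log(q(z)/q_0(z))\preceq B$, with fixed implicit constants. Then $q(\mathcal Z)<1/n$ for large $n$.*

*Proof.* Suppose that $q(\mathcal Z)\ge1/n$.

**Step 1: The mean of $\mathcal T$ is large.** Apply the Claim to each polynomial $\partial_AH_0$ and $\partial_AH'$, with $\tau=n^{\gamma-(|A|-1)/2}$, $l_0=0$ and $l_1=k+1$. By Markov's inequality with large $m$, a sample from $q$ is $2\gamma$-regular except with probability $n^{-\omega(1)}$. Since $\mathcal T$, its derivatives and the $\kappa_S$ are polynomially bounded everywhere, the exceptional points contribute $o(1)$ below.

At a regular point, Lemma 5.1(c) gives
$$|\nabla^M\mathcal T|\preceq N^j\epsilon^{(M-j)/2}\le1.$$
By the Claim and (P3), $\||\nabla\mathcal T|\|_m$ is negligible for large fixed $m$. By (8), $\mathcal T-\mathbb E_q\mathcal T$ is negligible at some point of $\mathcal Z$. Hence
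$$\mathbb E_q\mathcal T\ge(1-o(1))\Gamma.\tag{10}$$

**Step 2: The conditional means under $q$ and $q_0$ are close.** Put
$$\omega^2=\mathbb E_q|D|^2,\qquad \Lambda=\omega+\sqrt{E_2},\qquad F=\sum_vr_vD_v.$$
By (7), $\max_z|D(z)|\preceq\Lambda$. Since $D_v$ does not depend on $z_v$, we have $\mathbb E_{q_0}F=0$ and $\mathbb E_qF=\omega^2$.

We bound the gradient of $F$. Flipping $z_u$ changes $\tanh\partial_vH'$ by
$$-2z_u\,\partial_{uv}H'\,\operatorname{sech}^2(\partial_vH')+O\big((\partial_{uv}H')^2\big).$$
The matrix of error terms has row and column sums $\preceq\epsilon$. So the whole matrix of changes has operator norm $\preceq\sqrt\epsilon$, and the same holds for $H_0$. The discrete product rule now gives, at every point,
$$|\nabla F|\preceq|D|+\sqrt{\epsilon N}\preceq\Lambda.$$

Under $q_0$ we use Chatterjee's argument [7]. For $\lambda\ge0$,
$$\mathbb E_{q_0}Fe^{\lambda F}=\sum_v\mathbb E_{q_0}D_v\operatorname{Cov}(z_v,e^{\lambda F}\mid z_{-v})\le2\lambda\,\mathbb E_{q_0}\big[|D|\,|\nabla F|\,e^{\lambda F}\big].$$
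Thus the upper tail of $F$ under $q_0$ is sub-Gaussian with variance parameter $\preceq\Lambda^2$.

Under $q$, (8) gives $|F-\omega^2|\preceq\Lambda$ outside a set of probability $1/(2n)$. The rest of $\mathcal Z$ has $q_0$-probability at least $e^{-n^{C\gamma}B}/(2n)$. Comparing with the tail bound gives $\omega^2\preceq\Lambda\sqrt B$, and so
$$\omega^2\preceq B+\sqrt{BE_2},\qquad \max_z|D(z)|^2\preceq B+E_2.\tag{11}$$

**Step 3: The mean of $\mathcal T$ is small.** We have $\mathbb E_q\mathcal T=\mathbb E_q\sum_SJ_S\Phi_S$. Substitute (6).

First consider the partition with one block, and apply Lemma 5.1(b). The term $\sum J_S\kappa_S^0$ is negligible by (P2). By (7) and (11), the singleton data are $O(1/\log n)$ except at $\preceq B+E_2$ vertices. This number is polynomially smaller than $N$, so the sets $S$ that meet these vertices carry $o(\Gamma)$ of $\sum J_S^2$. By Cauchy–Schwarz and (P1),
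$$\sum_SJ_S\lambda_S\partial_SH'(z)\le(\theta+o(1))\Gamma.$$

Next consider a type of partition with $b\ge2$ blocks, of which $s$ are singletons and the largest has size $l$. By Lemma 5.1(a), the tensor $(\kappa_A)_{|A|=i}$ has squared norm $\preceq E_i$. By (P2), the square of the contribution of this type is
$$\preceq n^{1-j}(n\epsilon)^l\,(\mathbb E_q|D|^s)^2\prod_{\text{blocks }A,\ |A|\ge2}E_{|A|}.\tag{12}$$

If $j=2$, then (12) is $\preceq\epsilon(B+E_2)^2\preceq E_2+\epsilon E_2^2$. The contribution is therefore negligible.

If $j\ge3$, then $I<1/3$, so $B\le n^{-c}E_2$ for some $c>0$. By (11), $(\mathbb E_q|D|^s)^2\preceq E_2^s$, with an extra factor $n^{-c/2}$ when $s\ge1$. Leaving out that extra factor, the ratio of (12) to $E_j^2$ is
$$\preceq n^{-(j-l-b+1)}\,\epsilon^{-(j-l-s)}.$$
For $l=1$ this equals $\epsilon$. For $l\ge2$, set aside one largest block. The expression is then the product, over the other blocks of size $i\ge2$, of
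$$n^{1-i}\epsilon^{-i}\le E_2^{-(i-1)}.$$
Since $b\ge2$, there is either such a block or a singleton. In both cases we gain a fixed power of $n$, so the contribution is negligible.

We conclude that $\mathbb E_q\mathcal T\le(\theta+o(1))\Gamma$. This contradicts (10). $\square$

*Proof of Theorem 3.1(ii).* Let $x$ be uniform on the hypercube, let $Y'\sim P_x^\eta$, and let $Y$ be produced from $Y'$ by any randomized map. Given $(Y,Y')$, the vector $x$ has law $\pi'_{Y'}$.

Since $U\subseteq W$ depends only on $Y$ and the labels outside $W$, the cells $\mathcal C$ form a partition of the hypercube determined by $Y$. Given $(Y,Y',\mathcal C)$, the objects $H_0,J,H'$ are fixed and $x|_U$ has law $q$.

The ratio $\pi_Y(\mathcal C)/\pi'_{Y'}(\mathcal C)$ has mean at most $1$, so it exceeds $n$ with probability at most $1/n$. When it does not, (P4) gives $\log(q/q_0)(x|_U)\preceq B$. Lemma 5.4 therefore yields
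$$\mathbb P(\mathcal E\cap\mathcal E')\le2/n.$$

A uniform vector is balanced with probability of order $n^{-1/2}$. So the left side is $o(1)$ for uniform balanced $x$ as well. Since $\mathcal E'$ has high probability, there is an admissible $x$ for which the converted sample satisfies $\mathcal E$ with probability $o(1)$. A genuine sample satisfies it with high probability. Hence $\delta(\eta\to\xi)\to1$.

Finally, let $j=1$, and construct $U$ from $Y'$ instead. With high probability the linear coefficients of $H'$ and its Hessian are $o(1)$, by Section 5.1 and the proof of (P1). Then $q(z)\le2^{-N+o(N)}$ for all $z$. On this event, any estimator based on $Y'$ is within distance $o(N)$ of $\pm x$ with exponentially small probability. Conditioning on balance again costs only a factor $O(\sqrt n)$. In model $\xi$, however, Lemma 4.1 gives an estimator within distance $n^{1-\xi'(1)+\gamma}=o(N)$ of $\pm x$ with high probability. $\square$

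## 6 The reverse direction: Proof of Theorem 3.2

We return to the notation of Section 4, with $j=2$. For $z,\tilde z\in\mathcal B$, let $t,\tilde t$ be their normalized overlaps with $x$, and let $R=z^T\tilde z/n$. Angle brackets now denote averages over independent samples from a Gibbs measure.

### 6.1 Achievability when $I>1/3$

By Theorem 3.1(i), we may assume $I\le1/2$. Let $\beta=LK/n$. For small $\gamma$, both $\beta\sqrt K$ and $nL(K/n)^3$ tend to $0$.

In the linear model $It$, the posterior is a product measure. Among the truth and two posterior samples, each pairwise distance is binomial with the same mean $\bar d\le n^{1-I}$. Put
$$Q(z,\tilde z)=|d(x,z)-\bar d|+|d(x,\tilde z)-\bar d|+|d(z,\tilde z)-\bar d|.$$

Call a function *flat* if it is $nL$ times a fixed polynomial in $(1-t,1-\tilde t,1-R)$ with no constant or linear terms. On $\mathcal B$, a flat function is $O(\beta)$-Lipschitz in the three distances. Thus
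$$f(z,\tilde z)=f_{off}+O(\beta Q(z,\tilde z)),\qquad f(z,z)=f_{diag}+O(\beta Q(z,\tilde z)),\tag{13}$$
where the constants are the values at $t=\tilde t=1-2\bar d/n$, with $R=t$ and $R=1$ respectively.

**Lemma 6.1.** *Suppose the mean and covariance of a Gaussian process on $\mathcal B$ differ by flat functions from those of $\ell$ in the linear model. Then its Gibbs measure satisfies $\mathbb E\langle Q\rangle=O(\sqrt K)$.*

*Proof.* We follow Latała's argument [15, Section 1.4]. In the linear model, $\mathbb E\langle e^{Q/\sqrt K}\rangle=O(1)$ by binomial tail bounds. Restriction to $\mathcal B$ is harmless: it has posterior mass at least $1/2$ except with probability $2e^{-K}$, and $Q\le4K$ there.

Interpolate the mean $m$ and covariance $C$ linearly in $u\in[0,1]$. For $F=F(z^1,z^2)$, Gaussian integration by parts shows that $\frac d{du}\mathbb E\langle F\rangle$ equals
$$\mathbb E\Big\langle F\Big[\dot m_1+\dot m_2-2\dot m_3+\tfrac12(\dot C_{11}+\dot C_{22}-2\dot C_{33})+\dot C_{12}-2\dot C_{13}-2\dot C_{23}+3\dot C_{34}\Big]\Big\rangle.$$
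The constants in (13) cancel. So the bracket is $O(\beta)\sum_{a<b}Q(z^a,z^b)$.

Take $F=e^{\lambda Q}$. All the variables $Q(z^a,z^b)$ have the same law, so by rearrangement the derivative is at most $O(\beta)\,\mathbb E\langle Qe^{\lambda Q}\rangle$. If $\lambda=K^{-1/2}-C_0\beta u$ with $C_0$ large, then $\mathbb E\langle e^{\lambda Q}\rangle$ is nonincreasing in $u$. At $u=1$ we still have $\lambda\sim K^{-1/2}$. $\square$

Use the expansion (2), now with
$$V_i=b_{i,0}\,a_{i,0}^T/|a_{i,0}|^2\quad(i=1,2),\qquad V_i=0\ \text{ otherwise}.$$
These are contractions because $\xi'(1)=\eta'(1)$ and $\xi''(1)>\eta''(1)$. Couple $g$ and $g'$ through $V$ as before. Let $\widehat X=\mathbb E[X\mid g']=\langle V\nu,g'\rangle$, and let $\widehat p$ be the Gibbs measure of $\widehat\ell=\widehat X-|\nu|^2/2$ on $\mathcal B$.

In a pairing of expansions (2), the term $(i,h,m)$ vanishes to order $i+h+m$ in $(1-t,1-\tilde t,1-R)$. The only term of order one is $(1,0,0)$. Its coefficient is $I$ for the covariances of $X$, $X'$, $\widehat X$ and the linear model, and for the cross-covariance of $\widehat X$ and $X'$. All differences between these functions are therefore flat.

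First we compare $\mathbb E[p\mid g']$ with $\widehat p$. The process $X-\widehat X$ is independent of $g'$ and has a flat covariance $C$. Interpolate along $\widehat\ell+\sqrt u\,(X-\widehat X)$. For any $\varphi(z,g')\in[0,1]$,
$$\frac d{du}\mathbb E\langle\varphi\rangle=\mathbb E\Big\langle\varphi(z^1,g')\big[\tfrac12(C_{11}-C_{22})-C_{12}+C_{23}\big]\Big\rangle=O(\beta\sqrt K),$$
by (13) and Lemma 6.1. Hence $\mathbb E\,d_{TV}(\mathbb E[p\mid g'],\widehat p)\to0$.

Next we compare $\widehat p$ with $p'$. Put $\Delta=\widehat X-X'$ and $f(z,\tilde z)=\mathbb E\Delta(z)\Delta(\tilde z)$. Apply (3) to each measure, followed by (13) and Lemma 6.1. The flat difference of the means contributes $O(\beta\sqrt K)$, and we get
$$\mathbb E\sum(\widehat p-p')(\widehat\ell-\ell')=f_{diag}-f_{off}+O(\beta\sqrt K).$$
The terms of $f$ with $i=0$ do not involve $R$, so they cancel in $f_{diag}-f_{off}$. Since $V_ia_{i,0}=b_{i,0}$ for $i=1,2$, all other terms vanish to order at least three. They are $O(nL(K/n)^3)$.

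Thus $\mathbb E\,d_{TV}(\widehat p,p')\to0$. Lemmas 4.1 and 4.2 give $\delta(\xi\to\eta)\to0$. $\square$

### 6.2 Impossibility when $I<1/3$

Let $\psi=\xi-\eta$, and let $h(u)=-\mathbb E\log\pi_Y(x)$ in the model $\eta+u\psi$. For the full posterior, the truth and the posterior samples are exchangeable. Gaussian integration by parts therefore gives
$$\frac{dh}{du}=\frac{nL}2\,\mathbb E\langle\psi(t)-\psi(1)\rangle.$$

On $\mathcal B$, and on $-\mathcal B$ in the even case, $\psi(t)-\psi(1)\ge c(1-t^2)^2$ for some $c>0$. By Lemma 4.1, which is uniform in $u$, the remaining points contribute $n^{-\omega(1)}$.

For distinct vertices $a,b$, revealing every label except $x_a$ gives
$$\mathbb E\operatorname{Var}(x_ax_b\mid Y)\ge\mathbb E\operatorname{Var}(x_a\mid Y,x_{-a})\ge n^{-I-o(1)}.$$
Averaging over pairs gives $\mathbb E\langle1-t^2\rangle\ge n^{-I-o(1)}$. By Jensen's inequality,
$$h(1)-h(0)\ge n^{1-2I-o(1)}.$$

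When $I<1/3$ and $\gamma$ is small, this gap is much larger than the error $L\sqrt K$ in (1). So if $Y$ and $Y'$ both satisfy (1) for their respective models, then $\pi'_{Y'}(x)>n\,\pi_Y(x)$.

Now let $Y'$ be produced from $Y$, with $x$ uniform. The ratio $\pi'_{Y'}(x)/\pi_Y(x)$ has mean at most $1$, so that inequality has probability at most $1/n$. For balanced $x$ it has probability $O(n^{-1/2})$. The converted sample thus violates (1) with high probability, while a genuine sample satisfies it. Hence $\delta(\xi\to\eta)\to1$. $\square$

## 7 Discussion

Theorem 3.1 classifies these Gaussian models up to equivalence, apart from the critical values $I=1/j$. We have not treated the critical values, or the value $I=1/3$ in Theorem 3.2. When $j\ge3$ and $I<1/j$, we rule out one direction of conversion and leave the other open.

Our conversions use one sample from the posterior, and we make no claim about efficiency. An efficient conversion from the single-spiked 4-tensor to a spiked matrix at this noise level would in particular give efficient approximate recovery far below the conjectured computational threshold of tensor PCA.

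Finally, the count in Section 3.2 does not depend much on Gaussian noise. It suggests that the same thresholds govern the hypergraph stochastic block model and the other graphical channels of [9]. Our proofs do not cover those models.
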